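\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks
\begin{document}

\title{Closed forms for the variance-gamma ratio distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-12mm}

\begin{abstract}
Let $X$ and $Y$ be independent variance-gamma random variables, located at zero, with shape parameters $m$ and $n$, and suppose that at least one of them is skewed. We determine exactly when the density and distribution function of $X/Y$ have a closed form. They are elementary if and only if $2m$ and $2n$ are integers, not both even. They have a finite expression in Meijer $G$-functions of algebraic arguments, elementary functions and indefinite integrals if and only if one of $m-1/2$, $n-1/2$, $2(m+n)$ is an integer, or $m\equiv n\equiv\pm1/3 \pmod 1$. For all other shape parameters, the known hypergeometric formulas for the symmetric case therefore have no counterpart at any non-zero skewness.
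\end{abstract}

\noindent{\bf AMS 2010 Subject Classification:} Primary 60E05; 62E15; Secondary 33C65; 34M15

\section{Introduction}

For $m>-1/2$ and $|\beta|<\alpha$, write $X\sim\mathrm{VG}(m,\alpha,\beta,0)$ if $X$ has the variance-gamma (VG) probability density function (PDF)
\[
f_X(x)=\frac{\gamma^{2m+1}}{\sqrt{\pi}(2\alpha)^m\Gamma(m+1/2)}\,\e^{\beta x}|x|^mK_m(\alpha|x|),\quad x\in\R,
\]
where $\gamma^2=\alpha^2-\beta^2$ and $K_m$ is the modified Bessel function of the second kind. Throughout, $X\sim\mathrm{VG}(m,\alpha_1,\beta_1,0)$ and $Y\sim\mathrm{VG}(n,\alpha_2,\beta_2,0)$ are independent, and $Z=X/Y$.

For $\beta_1=\beta_2=0$, Nadarajah and Kotz \cite{nk} expressed the PDF of $Z$ through one Gaussian hypergeometric function, and Gaunt and Li \cite{gl} expressed the cumulative distribution function (CDF) through one Meijer $G$-function. For general skewness, \cite{gl} gives the PDF as a double series of hypergeometric functions. This becomes a single series if $\beta_1\beta_2=0$, and an elementary function if $m,n\in1/2+\Z$. One would like to know how much further these series can be summed. Series for the VG distribution itself were recently summed by Gaunt and Sutcliffe \cite{gs}, using hypergeometric functions of two variables.

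In this paper, we settle the question for the usual special functions of one variable. Theorem \ref{main} lists all skewed cases in which the PDF is elementary, all in which it is obtainable by quadratures, and all in which it is obtainable once Meijer $G$-functions of algebraic arguments are allowed as well. The lists include cases not given in \cite{gl}, among them the sporadic family $m\equiv n\equiv\pm1/3\pmod 1$. The main work is to show that the lists are complete, with no exceptional values of the skewness. For example, if $m=0$ and $n=1/4$, such a formula exists only when $\beta_1=\beta_2=0$.

The closest earlier impossibility result is that of Fres\'an, Lam and Qin \cite{flq}, who found second-order equations of geometric origin that cannot be solved by hypergeometric functions of algebraic arguments. Nakano \cite{nak} excludes finite linear combinations of hypergeometric series for certain restrictions of Lauricella's $F_C$. Our reduction to a single hypergeometric equation follows \cite{fj,flq}. The obstruction by non-abelian trace fields used in \cite{flq} is not available here, because our monodromy is cyclotomic for rational $m$ and $n$. Instead, we attach a plane curve to $Z$ and show that a closed form would give a rational map with three critical values, ramified in a way prescribed by the singular and inflection points of the curve. No such map exists. This argument draws on the theory of Deligne and Mostow \cite{dm,loo}, on the curvature property of Hodge bundles due to Griffiths \cite{gr}, and on Simpson's use of transcendence to pass to rational exponents \cite{sim}. The results we quote are stated in Appendix \ref{app}.

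\section{Closed forms for the ratio distribution}

\subsection{Probability density function and cumulative distribution function}

A function is \emph{elementary} if, on some small disc, it lies in a field obtained from $\C(z)$ by adjoining finitely many algebraic elements, exponentials and logarithms in succession. It is \emph{Liouvillian} if indefinite integrals may also be adjoined. It is \emph{of Meijer type} if, in addition, one may adjoin the following functions and their derivatives:
\begin{itemize}
\item solutions of second-order linear differential equations over the field already constructed;
\item functions $G(\varphi(z))$, where $\varphi$ is algebraic and $G$ solves an equation (\ref{hyp}) of any order.
\end{itemize}
This class allows Bessel and Gaussian hypergeometric functions of any previously constructed argument, and all ${}_pF_q$ and Meijer $G$-functions of algebraic arguments. We say that the PDF $f_Z$ or the CDF $F_Z$ belongs to a class if its restrictions to both half-lines do.

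\begin{theorem}\label{main}
Let $m,n>-1/2$ and $|\beta_i|<\alpha_i$, $i=1,2$, and suppose that $(\beta_1,\beta_2)\neq(0,0)$.

\smallskip
\noindent 1. $f_Z$ is elementary if and only if $2m$ and $2n$ are integers, not both even.

\smallskip
\noindent 2. $f_Z$ is Liouvillian if and only if one of $m$, $n$, $m+n$ lies in $1/2+\Z$, or $(m,n)\equiv\pm(1/3,1/3)\pmod{\Z^2}$.

\smallskip
\noindent 3. $f_Z$ is of Meijer type if and only if it is Liouvillian or $m+n\in\Z$.

\smallskip
\noindent The same statements hold for $F_Z$.
\end{theorem}

\begin{remark}
The simplest elementary case outside \cite{gl} is $m=1/2$, $n=0$. With $p_\pm=(\alpha_1|z|\pm(\beta_1z+\beta_2))/\alpha_2$, formula (\ref{psi}) below gives
\[
f_Z(z)=\frac{\gamma_1^2\gamma_2}{2\pi\alpha_1\alpha_2^2}\sum_{\pm}\bigg(\frac1{1-p_\pm^2}-\frac{p_\pm\arccos p_\pm}{(1-p_\pm^2)^{3/2}}\bigg),
\]
where the summands are continued analytically to $p_\pm\geq1$. When $m+n\in\Z$, the proof shows that Gaussian hypergeometric functions of a rational argument suffice, together with the Liouvillian operations.
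\end{remark}

\subsection{Differential equations for the density}

Put $r=m+1/2$, $s=n+1/2$ and $R=r+s$. After rescaling $X$ and $Y$, we may assume that $\gamma_1=\gamma_2=1$. Let
\[
a_1=\alpha_1-\beta_1,\quad a_2=-\alpha_1-\beta_1,\quad b_1=\alpha_2-\beta_2,\quad b_2=-\alpha_2-\beta_2,\quad z_{ij}=-b_j/a_i,
\]
so that $a_1a_2=b_1b_2=-1$. The points $z_{11},z_{22}$ are negative and coincide exactly when $\beta_1=\beta_2$. The points $z_{12},z_{21}$ are positive and coincide exactly when $\beta_1=-\beta_2$. Replacing $X$ by $-X$ exchanges the two half-lines and changes the sign of $\beta_1$. We therefore work with $z>0$, and in proving impossibility we may assume that $z_{11}\neq z_{22}$.

\begin{proposition}\label{prop:sys}
For $z>0$, we have $f_Z(z)=\frac{rs}{2Rz}\sum_{i,j=1}^2W_{ij}(z)$, where $W$ solves
\begin{equation}\label{sys}
W_{ij}'=\sum_{k=1}^2\Big(\frac rz-\frac r{z-z_{kj}}\Big)W_{kj}-\sum_{l=1}^2\frac{s}{z-z_{il}}W_{il}.
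\end{equation}
The quantity $\kappa=W_{11}-W_{12}-W_{21}+W_{22}$ is constant for every solution, and is non-zero for this one.
\end{proposition}

\begin{proof}
Let $U_1(x)=\int_{-\infty}^x\e^{a_1(t-x)}f_X(t)\dd t$ and $U_2(x)=-\int_x^\infty\e^{a_2(t-x)}f_X(t)\dd t$, so that $U_i'=f_X-a_iU_i$. Differentiating the moment generating function $\prod_i(1-t/a_i)^{-r}$ of $X$ shows that $xf_X=r(U_1+U_2)$. In particular, $U_1(0)=-U_2(0)>0$. Define $V_1,V_2$ in the same way from $Y$, and set
\begin{gather*}
A_i=\int_\R\sgn(y)U_i(zy)f_Y(y)\dd y,\qquad B_j=z\int_\R\sgn(y)f_X(zy)V_j(y)\dd y,\\
J_{ij}=\int_\R\sgn(y)U_i(zy)V_j(y)\dd y.
\end{gather*}
Write $f=f_Z=\int_\R|y|f_X(zy)f_Y(y)\dd y$. Using the relations above, and differentiating under the integral sign (after the substitution $x=zy$ in $B_j$), we get
\begin{equation}\label{AB}
zf=r\sum_iA_i=s\sum_jB_j,\qquad A_i'=f-sa_i\sum_lJ_{il},\qquad B_j'=-f+\frac{rb_j}z\sum_kJ_{kj}.
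\end{equation}
Integrating the $y$-derivative of $U_i(zy)V_j(y)$ over each half-line gives
\[
W_{ij}:=(a_iz+b_j)J_{ij}=A_i+B_j+2U_i(0)V_j(0).
\]
The formula for $f_Z$ and the system (\ref{sys}) now follow from (\ref{AB}), and $\kappa=8U_1(0)V_1(0)$. The right-hand side of (\ref{sys}) is a term depending only on $j$ plus a term depending only on $i$, so $\kappa'=0$ for every solution.
\end{proof}

The system is Fuchsian with diagonalisable residues. Its exponents are $0,0,2r,2r$ at $0$, and $0,0,2s,2s$ at $\infty$ (in the variable $1/z$). They are $0,0,0,-R$ at a simple point $z_{ij}$, and $0,0,-R,-R$ where two of these points coincide. At a simple point, the holomorphic solutions form a space of dimension three. Any other solution has leading term $(z-z_{ij})^{-R}$ times a non-zero multiple of a vector with entries $R,r,s,0$. Consequently,
\begin{equation}\label{hol}
\text{a solution with $\textstyle\sum W_{ij}\equiv0$ is holomorphic at every simple point $z_{ij}$.}
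\end{equation}

\begin{lemma}\label{lem:cyc}
Suppose that $R\notin\Z$ and $z_{11}\neq z_{22}$. A solution of (\ref{sys}) is zero if (i) it is $z^c$ times a rational vector, or (ii) $\sum W_{ij}\equiv0$.
\end{lemma}

\begin{proof}
(i) The solution is single-valued near each $z_{ij}$, hence holomorphic there. It is thus a finite sum of powers of $z$. The lowest exponent is $0$ or $2r$ and the highest is $0$ or $-2s$, so the solution is constant. Taking residues at the $z_{ij}$ shows that it is zero.

(ii) These solutions form a monodromy-invariant space. If the $z_{ij}$ are distinct, its monodromy is cyclic by (\ref{hol}), and an eigenvector would contradict (i). Suppose instead that $z_{12}=z_{21}=1$. Adding the equations (\ref{sys}) gives $\sum W_{ij}/(z-z_{ij})=0$. Since $W_{11}+W_{22}=\kappa/2=-W_{12}-W_{21}$,
\[
W_{11}\Big(\frac1{z-z_{11}}-\frac1{z-z_{22}}\Big)=\frac\kappa2\Big(\frac1{z-1}-\frac1{z-z_{22}}\Big).
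\]
The exponents do not allow a pole at $1$. Hence $\kappa=0$, $W_{11}=W_{22}=0$ and $W_{12}=-W_{21}$. The equation for $W_{11}$ now reads $(r/z+(s-r)/(z-1))W_{21}=0$.
\end{proof}

Let $\mathcal S_0$ be the space of solutions with $\kappa=0$. Let $F$ be a Lauricella function with weights $(r,r,s,s)$, as in Appendix \ref{app}, and evaluate its partial derivatives on the line
\begin{equation}\label{line}
x(z)=(a_1z,a_2z,-b_1,-b_2).
\end{equation}
Put $A_i=z^{2r}\partial_iF/r$, $B_j=-z^{2r}\partial_{2+j}F/s$ and $J_{ij}=z^{2r}\partial_i\partial_{2+j}F/(rs)$. By (\ref{epd}), $(a_iz+b_j)J_{ij}=A_i+B_j$. Translation invariance and homogeneity then give (\ref{AB}), with $f$ defined by its first equation. For $0<r,s<1/4$, the map $F\mapsto(A_i+B_j)$ is therefore an isomorphism onto $\mathcal S_0$. Traces of monodromy are entire in $(r,s)$. Hence, for all complex $r,s$, the monodromy of $z^{-2r}\mathcal S_0$ has the same composition factors as the Gassner representation along (\ref{line}).

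Call $(r,s)$ \emph{admissible} if $r,s,2R\notin\Z$, and \emph{sporadic} if $(r,s)\equiv\pm(1/6,1/6)\pmod{\Z^2}$. We write $\{\cdot\}$ for the fractional part.

\begin{lemma}\label{lem:ar}
If $(r,s)$ is rational, admissible and not sporadic, then $1/2<\{kr\}+\{ks\}<1$ for some integer $k$ prime to the denominators of $r$ and $s$.
\end{lemma}

\begin{proof}
Suppose not. On considering both $k$ and $-k$, we see that $\{kr\}+\{ks\}<1/2$ whenever one summand is at most $1/2$. Let $q\geq q'$ be the denominators of $r$ and $s$; then $q>2$. The largest value of $\{kr\}$ below $1/2$ is $1/2-1/(2q)$, $1/2-1/q$ or $1/2-2/q$, according as $q$ is odd, divisible by $4$, or neither. Since $\{ks\}\geq1/q$, we must have $q=2h$ with $h$ odd. Moreover, $\{ks\}=1/q'<2/q$ for every $k$ with $\{kr\}=(h-2)/q$.

Thus the residue of a unit $k$ modulo $q$ determines its residue modulo $q'$. As $q$ is even, this forces $q'\mid q$, and so $q'=q$. We may therefore take $(r,s)=((h-2)/q,1/q)$. The choice $k=h-2$ forces $(h-2)^2\equiv1\pmod{2h}$. But $(h-2)^2\equiv h+4$, so $h=3$, which is the sporadic case.
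\end{proof}

\begin{lemma}\label{lem:dense}
If $(r,s)$ is real, admissible and not sporadic, and $(\beta_1,\beta_2)\ne(0,0)$, then the projective monodromy group of $\mathcal S_0$ is Zariski dense in $\mathrm{PGL}_3$.
\end{lemma}

\begin{proof}
Consider first the image of the full Gassner representation. Order the points so that the weights alternate, and put $\lambda=\e^{-2\pi\mathrm iR}\neq\pm1$. The coefficients of $T_k-I$ in (\ref{gas}) form a tridiagonal matrix with non-zero off-diagonal entries and determinant $(\lambda^2-1)(1-w_1)(1-w_2)\neq0$. Hence the group is irreducible. It is not monomial, because a monomial matrix with eigenvalues $1,1,\lambda$ is diagonal, whereas $T_1$ and $T_2$ do not commute. The same eigenvalues show that it does not normalise $\mathrm{SO}_3$.

The group is therefore projectively dense or projectively finite. In the second case $r$ and $s$ are rational, and the Galois conjugate given by Lemma \ref{lem:ar} is also projectively finite. Its projectivised Lauricella map is then algebraic and takes values in a ball, so is constant. This is a contradiction.

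Modulo translation and scaling, the configuration space is the complement of six lines in the projective plane. If $\beta_1\neq\pm\beta_2$, the line (\ref{line}) meets them in six distinct points, and it carries the whole monodromy group by the Zariski--van Kampen theorem. Otherwise it passes through one double point and no other multiple point. It is then a general fibre of the projection from that point, so its monodromy group is a non-trivial normal subgroup of the whole group. It is dense because $\mathrm{PGL}_3$ is simple.
\end{proof}

\subsection{Elementary and Liouvillian forms}

We deduce the theorem from the following proposition, which is proved in Section \ref{sec:G}.

\begin{proposition}\label{prop:no}
If $(r,s)$ is admissible and not sporadic, and $(\beta_1,\beta_2)\ne(0,0)$, then $f_Z$ is not of Meijer type.
\end{proposition}

\noindent\emph{Proof of Theorem \ref{main}.} All three classes are closed under differentiation, and the last two are closed under integration.

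\emph{Existence.} If $r\in\Z$, each tail of $X$ is a polynomial times an exponential. For $z>0$, the probability $\mathbb P(Z>z)$ is then a combination, with polynomial coefficients, of $\Psi(p)=\int_0^\infty\e^{-py}y^nK_n(y)\dd y$ and its derivatives at $p_\pm=(\alpha_1z\pm(\beta_1z+\beta_2))/\alpha_2$. Bessel's equation gives $(p^2-1)\Psi'+(2n+1)p\Psi=2^n\Gamma(n+1)$, whence
\begin{equation}\label{psi}
\Psi(p)=2^n\Gamma(n+1)(p^2-1)^{-n-1/2}\int_1^p(t^2-1)^{n-1/2}\dd t.
\end{equation}
Thus $F_Z$ is Liouvillian, and it is elementary if $2n\in\Z$. Since $p_\pm(0)\neq\pm1$, all branches of $f_Z$ are single-valued near $0$. The case $s\in\Z$ follows by considering $1/Z$, and then all branches are single-valued near $\infty$.

Let $r,s\notin\Z$ and $2R\in\Z$. The composition factors of (\ref{sys}) have dimensions $1,1,2$. Up to a scalar factor, the last comes from an irreducible Gauss equation in the variable $(z-z_{11})(z-z_{22})/((z-z_{12})(z-z_{21}))$. Its exponent differences at $0$ and $\infty$ are congruent to $R$ modulo $1$. Variation of constants shows that $f_Z$ is of Meijer type. If $R\in1/2+\Z$, the projective Gauss group is generated by two involutions. It is then solvable, so $f_Z$ is Liouvillian.

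For $r=s=1/6$, the Gassner matrices have entries in $\Z[\e^{\pi\mathrm i/3}]$ and preserve a definite Hermitian form, so they form a finite group. Hence $\mathcal S_0$ consists of algebraic functions for every sporadic pair, and $f_Z$ is Liouvillian.

\emph{Necessity in parts 2 and 3.} By Proposition \ref{prop:no}, it remains to show that $f_Z$ is not Liouvillian when $R\in\Z$ and $r\notin\Z$. The projective Gauss group is now generated by two non-commuting unipotent elements. So the two-dimensional factor $\Lambda$ has no solvable subgroup of finite index in its monodromy group, and it has non-trivial local monodromy at $z_*=\max(z_{11},z_{22})$.

Continue $\int|y|f_X(zy)f_Y(y)\dd y$ through the upper half-plane to the interval $(z_*,0)$. As $y\to\infty$ and $y\to-\infty$, the integrand is asymptotic to non-zero multiples of $|y|^{R-1}\e^{-(a_1z+b_1)y}$ and $|y|^{R-1}\e^{-(a_2z+b_2)y}$, respectively. As $z\downarrow z_*$, exactly one half of the integral is unbounded. Thus $W$ is not holomorphic at $z_*$.

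Let $T\neq I$ be the local monodromy at $z_*$, let $\mathcal U$ be the span of the branches of $W$, and let $\mathcal K$ be its subspace $\sum W_{ij}\equiv0$. The fixed space of $T$ consists exactly of the holomorphic solutions. So the image of $T-I$ is spanned by $TW-W\in\mathcal U$, and $T$ acts trivially modulo $\mathcal U$. It also acts trivially on $\mathcal K$, by (\ref{hol}). Hence $\Lambda$ occurs in $\mathcal U/\mathcal K$, which is the span of the branches of $f_Z$. Therefore $f_Z$ is not Liouvillian.

\emph{Necessity in part 1.} Suppose that $f_Z$ is elementary but that the condition in part 1 fails. By part 2, $R\notin\Z$ and neither $r$ nor $s$ lies in $1/2+\Z$. The exponents of (\ref{sys}) and the observations following (\ref{psi}) show that all local monodromies are semisimple on the span of the branches of $f_Z$.

The affine span of these branches is the solution set of a linear equation $Ly=b$ over $\C(z)$. By the theorem of Davenport and Singer, it contains a function $P(\log u_1,\ldots,\log u_k)$, where the $u_i$ and the coefficients of $P$ are meromorphic on a compact Riemann surface. We may take the divisors of the $u_i$ to be linearly independent. The local monodromies on this surface then generate a subgroup of finite index in the abelian monodromy group of $(\log u_i)$. They act on our function both unipotently and semisimply, so they fix it. The function is therefore algebraic.

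Averaging its branches gives a rational function in the affine span. By Lemma \ref{lem:cyc}(ii), the corresponding solution of (\ref{sys}) is rational. It has $\kappa\neq0$, contrary to Lemma \ref{lem:cyc}(i). \hfill$\Box$

\subsection{Non-existence of Meijer $G$-function formulas}\label{sec:G}

Fix $(\beta_1,\beta_2)\neq(0,0)$. We say that an admissible pair $(r,s)\in\C^2$ has \emph{property} (H) if there are
\begin{itemize}
\item a compact Riemann surface $C$ with non-constant meromorphic functions $z$ and $\varphi$, and
\item a regular singular system of rank three in $\varphi$, singular only at $0,1,\infty$, whose monodromy $h_1$ at $1$ satisfies $\operatorname{rank}(h_1-I)\leq1$,
\end{itemize}
such that this system and $\mathcal S_0$ have conjugate projective monodromy representations on $C$ minus a finite set.

\begin{lemma}\label{lem:H}
Under the hypotheses of Proposition \ref{prop:no}, if $f_Z$ is of Meijer type then (H) holds.
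\end{lemma}

\begin{proof}
The differential Galois group $\mathcal G$ of (\ref{sys}) acts faithfully on the affine space of solutions with the same $\kappa$ as $W$. By Lemma \ref{lem:dense}, the last term $S$ of the derived series of $\mathcal G^0$ is $\mathrm{SL}_3$ or $\mathrm{SL}_3\ltimes\C^3$. It has at most one fixed point. Such a point would be fixed by $\mathcal G$ and hence rational, so there is none, by Lemma \ref{lem:cyc}(i). Over a differential field containing $f_Z$, the Galois group fixes $W$, by Lemma \ref{lem:cyc}(ii), and so does not contain $S$.

Take a tower of fields containing $f_Z$. We may rearrange it to begin with a finite extension $k$ of $\C(z)$, followed by the extension $K/k$ generated by all solutions of the hypergeometric equations used, at their algebraic arguments. Enlarge the later steps to Picard--Vessiot extensions. Each step replaces the Galois group of (\ref{sys}) by a normal subgroup. At the step where $S$ is lost, this subgroup has scalar linear part, since otherwise its commutators with $S$ would generate $S$. The Galois group of that step therefore maps onto $\mathrm{PGL}_3$. This is possible only for $K/k$. So the projective Galois representation of $\mathcal S_0$ factors through $\mathrm{Gal}(K/k)$.

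Consider the kernels of the action of $\mathrm{Gal}(K/k)$ on the irreducible factors of the hypergeometric equations. Their iterated commutator is unipotent, so they cannot all map onto $\mathrm{PGL}_3$. One of them thus maps trivially, and the representation factors through the group of a single factor $E$, with argument $\varphi$. After enlarging $k$, this group is the identity component of the Galois group of $E$ over $\C(\varphi)$.

Suppose that $E$ is singular only at $0$ and $\infty$. The adjoint representation of $\mathrm{PGL}_3$ then defines a system over some $\C(\varphi^{1/N})$ with two singular points. This system is regular singular, as it becomes so over $k$. Its Galois group is therefore abelian, which is absurd.

Hence $E$ is irreducible hypergeometric with $p=q$, and we apply the classification in Appendix \ref{app}. If $E$ splits into equations of lower order, we repeat the argument. Otherwise the quotient $\mathrm{PGL}_3$ forces $E$ to have order three and derived group $\mathrm{SL}_3$. The two projective representations then differ by an automorphism of $\mathrm{PGL}_3$, so $E$ or its dual gives (H).
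\end{proof}

\begin{lemma}\label{lem:rat}
If an admissible pair that is not sporadic has property (H), then so does, for the same $\beta_1,\beta_2$, a pair with
\begin{equation}\label{range}
r,s\in\mathbb Q,\qquad r,s>0,\qquad 1/2<R<1.
\end{equation}
\end{lemma}

\begin{proof}
We use two descriptions of (H). First, by the Riemann--Hilbert correspondence, it says that two systems are gauge equivalent over $\C(C)$ up to a scalar term. The condition on $h_1$ says that there are two independent Laurent series solutions at $1$. So (H) is preserved when an automorphism of $\C$ is applied to $r,s,a_i,b_j$ and the remaining data.

Second, for fixed $C,z,\varphi,a_i,b_j$, property (H) says that there are matrices $h_0,h_1$, with $\operatorname{rank}(h_1-I)\le1$, such that finitely many given words in them are proportional to given Gassner matrices. This is a constructible condition over $\mathbb Q$ on $(\e^{2\pi\mathrm ir},\e^{2\pi\mathrm is})$, as is admissibility.

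Suppose that $r\notin\mathbb Q$. There is an automorphism $\iota$ of $\C$ with $\e^{2\pi\mathrm i\iota(r)}$ transcendental. For algebraic $r$ this follows from the Gelfond--Schneider theorem, and otherwise $\iota(r)$ can be any transcendental number. For the conjugated data, the constructible set then has cofinite first projection. We can therefore replace $\iota(r)$ by a rational number of denominator greater than $6$, changing the second coordinate if necessary, and apply $\iota^{-1}$.

If now $s\notin\mathbb Q$, we repeat the argument for $s$ with the rational number $r$ held fixed. This gives a rational admissible pair that has (H) and is not sporadic. By the second description, its Galois conjugates $(\{kr\},\{ks\})$ have (H) too. Now apply Lemma \ref{lem:ar}.
\end{proof}

We assume (\ref{range}) for the rest of this section. Put $\theta=1-R\in(0,1/2)$, and let $\sigma(z)$ be the vector of Lauricella functions $(F_1,F_2,F_3)$ at $x(z)$. Its monodromy preserves a Hermitian form $h=|y_0|^2-|y_1|^2-|y_2|^2$, written in a suitable basis, with $h(\sigma,\sigma)>0$.

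By a \emph{section} on a finite cover of the $z$-sphere we mean a non-zero multivalued vector $\tau$, holomorphic off a finite set and of moderate growth, whose monodromy is that of $\sigma$ times a unitary character. Let $\ord_p\tau\in\R$ be the least exponent in its expansion at $p$, and let $\deg\tau=\sum_p\ord_p\tau$. The same definitions apply to $\sigma\wedge\tau$. The next lemma is a special case of the curvature property of Hodge bundles \cite{gr}; we give a direct proof.

\begin{lemma}\label{lem:deg}
If a section $\tau$ satisfies $\sigma\wedge\tau\not\equiv0$, then $\deg(\sigma\wedge\tau)\leq\deg\sigma$. In particular, $\deg\tau\leq0$.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_0(1,w)$ and $\tau=\tau_0(1,w)+(0,v)$, where $w,v\in\C^2$ and $|w|<1$. The function
\[
U=\frac{|h(\tau,\sigma)|^2}{h(\sigma,\sigma)}-h(\tau,\tau)=|v|^2+\frac{|\langle v,w\rangle|^2}{1-|w|^2}
\]
is single-valued. We can choose the basis so that $w$ vanishes at any given point. Then $\log U\geq\log|v|^2$, with equality at that point. Hence $\log U$ is subharmonic off a finite set.

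Let $x$ be a local coordinate at $p$. By the Schwarz--Pick lemma, $1/(1-|w|^2)$ is bounded in sectors by a power of $\log(1/|x|)$. Also, $|v|$ is comparable to $|\sigma\wedge\tau|/|\sigma|$. Thus $\log U\leq(2c_p+o(1))\log|x|$, where $c_p=\ord_p(\sigma\wedge\tau)-\ord_p\sigma$. The Laplacian of $\log U$ has total mass zero, so $\sum c_p\leq0$. Finally, $c_p\geq\ord_p\tau$.
\end{proof}

If a third-order Fuchsian equation has real exponents $e\leq e+\xi\leq e+\eta$ at a point, we call $(\xi,\eta)$ the \emph{type} of the point, $\xi/\eta$ its \emph{slope} and $\eta$ its \emph{weight}. A point is \emph{regular} if its type is $(1,2)$, and \emph{marked} otherwise. Types are unchanged by scalar factors, and are multiplied by the ramification index under pullback. For a solution vector $\sigma$ on a sphere, the Fuchs relation reads
\begin{equation}\label{fuchs}
3\deg\sigma+\sum_p(\xi_p+\eta_p-3)=-6.
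\end{equation}
Up to the factor $z^{1-2R}$ and a change of basis, $\sigma$ is invariant under $(r,\beta_1,z)\leftrightarrow(s,\beta_2,1/z)$. We may therefore assume that $\beta_2\neq0$.

\begin{lemma}\label{lem:types}
The components of $\sigma$ form a basis of solutions of a third-order Fuchsian equation over $\R(z)$, and $\deg\sigma=\min(2R-1,2r,2s)>0$. Let
\[
N(z)=s\beta_2z^3+(r+2s)\beta_1z^2+(2r+s)\beta_2z+r\beta_1.
\]
The marked points and their exponents are as follows.
\begin{center}
\begin{tabular}{ll}
$0$ & $0,\,1-2r,\,1$ if $\beta_1\neq0$; \quad $0,\,1-2r,\,2$ if $\beta_1=0$\\
$\infty$ & $0,\,1-2s,\,1$, each increased by $2R-1$\\
a simple point $z_{ij}$ & $0,\,\theta,\,1$\\
a double point $z_{ij}$ & $0,\,\theta,\,1+\theta$ if $r\neq s$; \quad $0,\,\theta,\,2+\theta$ if $r=s$\\
any other root of $N$, of order $k$ & $0,\,1,\,2+k$
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
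Let $v=(a_1,a_2,0,0)$, let $\mu=(r,r,s,s)$, and let $\mathbf e_k$ be the standard basis of $\C^4$. By (\ref{epd}), homogeneity and translation invariance, the vectors $(1-2R)\sigma$, $\sigma'$, $\sigma''$ are the derivatives of the Lauricella map in the directions $x(z)$, $v$ and
\[
v^*=-\sum_{k<l}(v_k-v_l)^2\,\frac{\mu_l\mathbf e_k-\mu_k\mathbf e_l}{x_k-x_l}.
\]
Put $(\ell_1,\ell_2)=(-a_2,a_1)/(a_1-a_2)$ and $(\ell_3,\ell_4)=(-b_2,b_1)/(b_1-b_2)$. These four numbers are positive. The linear form $\ell=(\ell_1,\ell_2,-\ell_3,-\ell_4)$ annihilates $x(z)$, $v$ and $(1,1,1,1)$, and
\[
-\ell(v^*)=\frac{2r\beta_1}z+\sum_{i,j}\frac{a_i(s\ell_i+r\ell_{2+j})}{z-z_{ij}}=\frac{2N(z)}{z\prod_{i,j}(z-z_{ij})}.
\]
In particular, $N$ does not vanish at a simple point $z_{ij}$. Multiplying by the Jacobian of the Lauricella map, we find that the Wronskian of $\sigma$ is a non-zero constant times
\[
z^{-2r-1}N(z)\prod_{i,j}(z-z_{ij})^{-R-1}.
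\]
If $\beta_1=\pm\beta_2$, then $N=\beta_1(z\pm1)^2(r\pm sz)$.

At a finite point, the sum of the exponents is $3$ plus the order of the Wronskian. Together with the local behaviour described in Appendix \ref{app}, this determines the exponents at $0$ and at the $z_{ij}$. At other finite points $\sigma$ and $\sigma'$ are independent, so two exponents are $0$ and $1$. The exponents at $\infty$ follow by symmetry. Adding the least exponents gives $\deg\sigma$.
\end{proof}

We call the points in the last row of the table \emph{inflections}. Comparing coefficients shows that $N$ has a triple root only if $r=s$ and $\beta_1=\pm\beta_2$. So an inflection is either simple, of type $(1,3)$, or double, of type $(1,4)$.

\begin{lemma}\label{lem:belyi}
Suppose that (H) holds. Then there are a rational function $g\in\R(z)$, of degree $d\geq1$, and three \emph{special} fibres of $g$ with the following properties, where $e_p$ denotes the ramification index.

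\smallskip
\noindent (i) The special fibres contain all marked points, and contain $d+2$ points in total. Their regular points have $e_p\geq2$.

\smallskip
\noindent (ii) The vector $(\xi_p,\eta_p)/e_p$ is constant on each fibre.

\smallskip
\noindent (iii) On each special fibre, $\sum_p(\eta_p-\xi_p)$ is at least $2R$ if $\beta_1\neq\pm\beta_2$, and at least $R$ otherwise.

\smallskip
\noindent If $\beta_1=0$, then $g$ is a function of $z^2$, and (i) and (ii) also hold in that variable.
\end{lemma}

\begin{proof}
\emph{Step 1: descent to the $\varphi$-sphere.} We may assume that $C$ is a Galois cover of the $\varphi$-sphere. Scale the monodromy $\rho$ of the system in (H) so that $|\det\rho|=1$, and conjugate it to agree projectively with that of $\sigma$. Continuing $\sigma$ along a loop $\omega$ in the punctured $\varphi$-sphere and applying $\rho(\omega)^{-1}$ gives a section on $C$ of the same positive degree. By Lemma \ref{lem:deg}, it is proportional to $\sigma$. Hence a scalar multiple of $\sigma$ solves a third-order Fuchsian equation over $\C(\varphi)$, with projective monodromy $\rho$.

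Normalise this equation so that its least exponent is $0$ away from $0,1,\infty$, and so that two solutions are holomorphic at $1$, of orders $0$ and $j\geq1$. Let $c$ be the third exponent at $1$. Away from $0,1,\infty$, each $\xi_p+\eta_p-3$ is a non-negative integer.

Now lower the exponents at $0$ by integers into $[e,e+1)$, where $e$ is the least of them. By (\ref{fuchs}), we can then raise the largest exponent at $\infty$ by a non-negative integer so that the hypergeometric equation with these exponents has exponents $0,1,c$ at $1$. By Levelt's theorem, it has the same monodromy as our equation. The least exponents are unchanged, so its solution vector has positive degree and is proportional to $\sigma$.

Thus only $0,1,\infty$ can be marked on the $\varphi$-sphere. Moreover $\eta_0<1$, and by symmetry $\eta_\infty<1$. By (\ref{fuchs}), $\xi+\eta<3$ at each of the three points. As the exponents at $1$ are $0,1,c$, it follows that $\eta-\xi\leq1$ at every point of the $\varphi$-sphere.

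\emph{Step 2: a common quotient.} We use the classical projective invariants of a plane curve \cite{wil}. In any variable, the multiple of $\sigma$ with Wronskian $1$ solves an equation $u'''+Pu'+Qu=0$, and $Q-P'/2$ transforms as a cubic differential. This differential is non-zero, since by Lemma \ref{lem:dense} the curve is not a conic. In a variable in which it equals $1$, the equation becomes $u'''+ku'+(1+k'/2)u=0$. The function $k$ is not constant, since $\sigma$ is not Liouvillian.

The invariant $k^3$, and the coefficients $P,Q$ computed in the variable $k^3$, belong to both $\R(z)$ and $\C(\varphi)$. By L\"uroth's theorem they generate a field $\R(y)$, where $y=g(z)=g_1(\varphi)$ with $g,g_1$ rational and $g$ real. The equation descends to the $y$-sphere, which gives (ii). If $\beta_1=0$, the Lauricella integrand depends only on $z^2$, and so does $g$.

Suppose that the $y$-sphere has $M$ marked points, and let $D=\deg g_1$. We have $M\geq3$, as the projective monodromy is not abelian. The points $\varphi=0,1,\infty$ lie over marked points, because $\xi+\eta<3$ there. Any other point is ramified for $g_1$ exactly when it lies over a marked point. The Riemann--Hurwitz formula gives
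\[
(M-2)D+2\leq3+(MD-3)/2,
\]
so $M=3$. Take as special fibres the fibres of $g$ over these three points. Since $\xi\leq1$ throughout the $z$-sphere, every other fibre consists of regular unramified points. Now (i) follows from the Riemann--Hurwitz formula. The same reasoning applies in the variable $z^2$.

\emph{Step 3: proof of (iii).} Place the marked points of the $y$-sphere at $0,1,\infty$, with the one under consideration at $\infty$. Let $\tilde\sigma$ be the solution vector of Wronskian $1$. Put $\delta=\deg\tilde\sigma$ and $\chi=-2+\sum(1-\xi)$, the sum being over the $y$-sphere. By Step 1 and Lemma \ref{lem:types}, $0<\eta-\xi\leq1$ at every point.

The vector $\tilde\sigma\wedge\tilde\sigma'$ has degree $2\delta-\chi$, and its other two exponents exceed the least by $\eta-\xi$ and $\eta$. Multiply it by real powers of $y$ and $y-1$ to get a vector $\psi$ of order $0$ at $0$ and $1$. Then $\psi'$ has order at least $\eta-\xi-1$ at these two points, and at least $\ord_\infty\psi+1$ at $\infty$. It is non-zero and has the form $\tilde\sigma\wedge\tau$, with $\tau$ a combination of $\tilde\sigma'$ and $\tilde\sigma''$. Lemma \ref{lem:deg}, applied after pullback by $g$, gives
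\[
2\delta-\chi+(\eta_0-\xi_0)+(\eta_1-\xi_1)-1\leq\delta.
\]
By (\ref{fuchs}), the three numbers $\eta-\xi$ have sum $1-3\delta+2\chi$. Hence $\eta_\infty-\xi_\infty\geq\chi-2\delta$. Multiply this by $d$. The left-hand side becomes the sum in (iii), and the right-hand side becomes $-2+\sum(1-\xi_p)-2\deg\sigma$ on the $z$-sphere. By Lemma \ref{lem:types}, this equals $2R$ if the $z_{ij}$ are distinct, and $R$ otherwise.
\end{proof}

\noindent\emph{Proof of Proposition \ref{prop:no}.} By Lemmas \ref{lem:H} and \ref{lem:rat}, it suffices to show that the map $g$ of Lemma \ref{lem:belyi} does not exist.

By (ii), the slope is constant on a fibre, and the indices are proportional to the weights. Call a special fibre \emph{plain} if it has no marked point; it then consists of $d/e$ points of a common index $e\geq2$. If there are $\nu$ marked points and none has slope $1/2$, then (i) gives
\begin{equation}\label{RH}
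d-\sum_{\text{plain}}d/e=\nu-2.
\end{equation}
We shall also use the following fact:
\begin{itemize}
\item[($*$)] If a real point is alone in its fibre, and a second fibre consists of real points, then all indices outside these two fibres are at most $2$.
\end{itemize}
Indeed, after real M\"obius transformations $g$ is a polynomial with only real roots, and Rolle's theorem applies.

In Cases 1--3 we have $\beta_1\beta_2\neq0$, and by symmetry we take $r\geq s$. The point $\infty$ has slope $t_\infty=1-2s$ and weight $1$. The point $0$ has weight $\max(1,2r)$, and its slope $t_0$ is $1-2r$ for $r\leq1/2$ and $1-1/(2r)$ otherwise. If $r>s$, then $t_\infty>\max(t_0,\theta)$, since $4rs<1$.

\smallskip
\emph{Case 1: $\beta_1\neq\pm\beta_2$ and $r>s$.} There are three simple inflections, or one simple and one double. By (iii), neither $0$ nor $\infty$ is alone in its fibre. Hence $t_\infty\in\{1/2,1/3,1/4\}$, that is, $s\in\{1/4,1/3,3/8\}$. The equality $t_0=\theta$ would require $r^2+rs=1/2$, which has no rational solution for these $s$. So the special fibres have the distinct slopes $t_0,\theta,t_\infty$, and $t_0\in\{1/3,1/4\}$.

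If $s\neq1/4$, then $t_\infty=1/3$ and $t_0=1/4$, so there is a double inflection. Thus $\nu=8$ and $d=6$. But the four points $z_{ij}$ form a fibre with equal indices, and $4\nmid6$.

If $s=1/4$, then $r\in\{1/3,3/8,2/3\}$ and $\theta\in\{5/12,3/8,1/12\}$. All inflections therefore lie in the fibre of $0$, so they are simple and $r=1/3$. Two fibres now have weights $(1,1,1,1)$ and $(1,3,3,3)$, whence $20\mid d$. But (i) gives $d+2\leq8+(d+1)/2$, so $d\leq13$.

\smallskip
\emph{Case 2: $\beta_1\neq\pm\beta_2$ and $r=s$.} The six points $0,\infty,z_{ij}$ have type $(\theta,1)$, and by (iii) none is alone in its fibre.

Suppose that there is a double inflection. Then all eight marked points are real, and one of the two inflections is alone in its fibre, since their slopes differ. If no fibre is plain, then $d=6$, and ($*$) bounds all indices in the other two special fibres by $2$. However, the second inflection has index at least $3$. If one fibre is plain, then $e=2$ by ($*$), so $d=12$. The remaining fibre has total weight $9$ or $10$, which would have to divide $12$.

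Suppose instead that there are three simple inflections, so that $\nu=9$ and the marked points have total weight $15$. A fibre containing a point of type $(\theta,1)$ has total weight greater than $1$ and dividing $d$. A fibre consisting of $j$ inflections has total weight $3j$, with $j\mid d$. If no fibre is plain, then $d=7$, and three numbers from $\{3,7\}$ would have sum $15$. If one is plain, then $d=14$ or $d=8$, and two numbers from $\{2,3,6,7,14\}$, or two from $\{2,3,4,6,8\}$, would have sum $15$. None of these is possible.

If two fibres are plain, then $15\mid d$ and $d-d/e-d/e'=7$. This forces $d\leq42$, and the only solution is $d=15$, $\{e,e'\}=\{3,5\}$. The three fibres have different ramification, so complex conjugation preserves each of them and their values are real. All indices are odd, so $g$ restricts to a covering of the real projective line. The three fibres therefore have equally many real points. But one has at least six real points, and another has only three points.

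\smallskip
\emph{Case 3: $\beta_1=\pm\beta_2$.} If $r=s$, the marked points are four real points of type $(\theta,1)$ and the double point, which is alone in its fibre by its slope. If no fibre is plain, then $d=3$ and the other two special fibres have indices $(3)$ and $(1,1,1)$, contrary to ($*$). If one is plain, then $e=2$ and $d=6$, whereas the four points of equal weight require $4\mid d$.

If $r>s$, there are six marked points, of which one is a simple inflection. The special fibres have slopes $\theta/(1+\theta)<\theta<t_\infty$. Since $2s<R$, (iii) shows that $\infty$ is not alone, so $t_\infty$ is $1/2$ or $1/3$. If $t_\infty=1/2$, the inflection forces $\theta=1/3$. Then $r=5/12$, and $t_0=1/6$ is a fourth slope.

If $t_\infty=1/3$, then $d=4$ and the fibre of $\infty$ has indices $(1,3)$. The other four marked points have weights in $[1,2)$, so both remaining fibres have indices $(2,2)$. No such cover exists, because a product of two double transpositions in $S_4$ is not a $3$-cycle.

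\smallskip
\emph{Case 4: $\beta_1=0$.} We use the variable $z^2$. There are five marked points, all real: two of type $(\theta,1)$, a simple inflection $I$, and the points $0$ and $\infty$, of types
\[
\big(|r-\tfrac12|,\ \max(1,r+\tfrac12)\big)\qquad\text{and}\qquad\big(|s-\tfrac12|,\ \max(\tfrac12,s)\big).
\]
The point $\infty$ has strictly the smallest weight, and by (iii) it is not alone in its fibre. The point $0$ has slope $1/3$ only for $r=1/6$. It has slope $\theta$ only if $s=1/2$ or $r>1/2$, and in neither case does $\infty$ have slope $\theta$. So the four marked points other than $I$ do not all lie in one fibre.

If $s=1/4$, the fibre of $\infty$ contains $j\geq1$ regular points, and $d\geq1+4j$. Since $r>1/4$, the points $0$ and $I$ have different slopes, so the other two special fibres consist of the remaining four marked points. Then $d+2=5+j$, a contradiction.

If $s\neq1/4$, at most one fibre is plain, and (\ref{RH}) applies. With no plain fibre, $d=3$. The indices $(3),(3),(1,1,1)$ contradict ($*$). The indices $(3),(2,1),(2,1)$ require two disjoint pairs of weights in the ratio $2$, but every such pair contains $\infty$.

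With one plain fibre, $d$ is $4$ or $6$, and $I$ is not alone. If $\infty$ shared its fibre, then $s$ would be $3/4$ or $1/3$, and the index of $I$ would be $4$ or $6$ times that of $\infty$. Any further point would have index at least $2$, so $d=5$ or $d\geq7$. Hence the fibre of $I$ omits $\infty$ and has indices $(3,1,\ldots,1)$. For $d=6$, this leaves $\infty$ alone. For $d=4$, it leaves $\infty$ with two points of larger index, so that $d\geq5$. This last contradiction completes the proof. \hfill$\Box$

\subsection{Products of correlated normal random variables}

Consider a zero mean bivariate normal vector with unit variances and correlation $\rho\in(-1,1)$. The sum of $k$ independent copies of the product of its coordinates has the distribution $\mathrm{VG}((k-1)/2,1/(1-\rho^2),\rho/(1-\rho^2),0)$; see \cite{g19}. Let $T$ be the ratio of two independent sums of this kind, with parameters $(k_1,\rho_1)$ and $(k_2,\rho_2)$. For $k_1=k_2=1$, \cite{gl} gives a logarithmic formula for $f_T$ when $\rho_1=\rho_2=0$, and a series otherwise. Theorem \ref{main} shows that the logarithmic formula cannot be extended.

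\begin{corollary}
Suppose that $(\rho_1,\rho_2)\neq(0,0)$. If $k_1k_2$ is even, then the PDF and CDF of $T$ are elementary. If $k_1k_2$ is odd, then they are of Meijer type but not Liouvillian.
\end{corollary}

\appendix

\section{Special functions}\label{app}

This appendix collects the known results used above.

\smallskip
\emph{Lauricella functions} (see \cite{dm} and \cite[Sections 1 and 2]{loo}). For weights $\mu_1,\ldots,\mu_4\in(0,1)$ with sum $|\mu|\neq1$, these are the linear combinations of
\[
F_k(x)=\int_{x_k}^{x_{k+1}}\prod_{l=1}^4(t-x_l)^{-\mu_l}\dd t,\quad k=1,2,3.
\]
They are translation invariant, are homogeneous of degree $1-|\mu|$, and satisfy
\begin{equation}\label{epd}
(x_k-x_l)\partial_k\partial_lF=\mu_l\partial_kF-\mu_k\partial_lF.
\end{equation}
Modulo translations, the Lauricella map $(F_1,F_2,F_3)$ is a local isomorphism. By (\ref{epd}) and Liouville's formula, its Jacobian is a constant times $\prod_{k<l}(x_k-x_l)^{-\mu_k-\mu_l}$. The monodromy preserves a Hermitian form. This form is definite if $|\mu|<1$. If $1<|\mu|<2$, it has signature $(1,2)$ and is positive on the values of the map.

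Near a collision $x_k=x_l$, there is a basis consisting of two holomorphic functions and $(x_k-x_l)^{1-\mu_k-\mu_l}$ times a non-vanishing holomorphic function. If $\mu_k+\mu_l=1$, a logarithm occurs instead and the exponent $0$ is double. If two disjoint pairs collide, each of total weight less than $1$, each pair contributes one such power. The third function is then holomorphic and non-zero, its limit being a beta integral.

The monodromy matrices have entries in $\Z[w_1^{\pm1},\ldots,w_4^{\pm1}]$, where $w_k=\e^{-2\pi\mathrm i\mu_k}$. They define the reduced \emph{Gassner representation} for arbitrary complex weights. For a suitable branch of the integrand, a circuit of $x_{k+1}$ around $x_k$ acts by
\begin{equation}\label{gas}
\begin{gathered}
T_kF_k=w_kw_{k+1}F_k,\qquad T_kF_{k-1}=F_{k-1}+(1-w_{k+1})F_k,\\
T_kF_{k+1}=F_{k+1}+w_{k+1}(1-w_k)F_k,
\end{gathered}
\end{equation}
and fixes any remaining basis element. If $|\mu|$ is an integer and no weight is, the composition factors have dimensions one and two. Up to a scalar character, the latter is the monodromy of an irreducible Gauss equation in the cross-ratio $(x_1-x_3)(x_2-x_4)/((x_1-x_4)(x_2-x_3))$. Up to sign and modulo $1$, its exponent differences at $0$ and $\infty$ are $\mu_1+\mu_3$ and $\mu_1+\mu_4$.

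\smallskip
\emph{Generalized hypergeometric functions} and \emph{Meijer $G$-functions} satisfy, up to the sign of the argument, an equation
\begin{equation}\label{hyp}
\prod_{j=1}^q\Big(x\frac{\mathrm d}{\mathrm dx}-c_j\Big)G=x\prod_{j=1}^p\Big(x\frac{\mathrm d}{\mathrm dx}+d_j\Big)G.
\end{equation}
For $p\neq q$, its only singular points are $0$ and $\infty$. For $p=q$, it is Fuchsian, with exponents $c_j$ at $0$, $d_j$ at $\infty$, and $0,\ldots,p-2$ and one further exponent at $1$. Its monodromy $h_1$ at $1$ satisfies $\operatorname{rank}(h_1-I)\leq1$.

Levelt's theorem \cite[Section 3]{bh} gives a converse. An irreducible representation of the fundamental group of $\C\setminus\{0,1\}$ with $\operatorname{rank}(h_1-I)=1$ is the monodromy of (\ref{hyp}), for every choice of exponents giving the required eigenvalues at $0$ and $\infty$.

For an irreducible equation with $p=q$, one of the following holds (see \cite{bh} and \cite[Section 3.5]{katz}). It is Kummer induced, and then splits over some $\C(x^{1/N})$ into hypergeometric equations of lower order. Or it is induced from rank one, and then the identity component of its Galois group is a torus. Or the derived group of that identity component is trivial, $\mathrm{SL}_p$, $\mathrm{SO}_p$ or $\mathrm{Sp}_p$.

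\smallskip
\emph{Liouvillian and elementary functions.} The differential Galois group of a regular singular system is the Zariski closure of its monodromy group. A solution is Liouvillian if and only if the monodromy group on the span of its branches has a solvable subgroup of finite index \cite{ps}. Davenport and Singer \cite{ds} proved that if a linear differential equation $Ly=b$ over $\C(z)$ has an elementary solution, then it has a solution $P(\log u_1,\ldots,\log u_k)$, where the $u_i$ and the coefficients of the polynomial $P$ are algebraic functions.

\end{document}
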